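# Pricing Social Visibility Service: A Short Proof of the Revenue Guarantee under the Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of an online social network can sell visibility by paying at most $b$ "suppliers" to follow a group of paying "requesters". Zheng, Xie and Lui select the suppliers greedily and search for the price on a grid of step $\epsilon$. Assuming that the greedy revenue is $\beta$-Lipschitz in the price, they show that this earns at least $(1-1/e)R^*-\beta\epsilon$, where $R^*$ is the optimal revenue. We give a short proof from the definitions, with no closed form for the revenue, no submodularity theorem and no estimate of the discretization error. Under the same assumption, the proof gives the stronger bound $(1-(1-1/b)^b)R^*$, which is tight for this algorithm. It also shows that the assumption is restrictive: if $R^*>0$, some requester must have valuation $1$ and some supplier must have valuation $0$. Without the assumption, the stronger bound holds once the grid is replaced by the requesters' valuations.

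## I. Introduction

In an online social network (OSN), a post reaches the followers of its author and may travel a few hops further. One new follower can therefore bring many new readers. Zheng, Xie and Lui [1] turn this into a paid service. The operator posts a price, recruits at most $b$ suppliers, and links each of them to every requester who accepts the price.

The main result of [1], stated there as Corollary 1, bounds the revenue of a greedy algorithm combined with a grid search, under a Lipschitz assumption. It is reached through a closed-form expression for the revenue and four theorems. These treat submodularity, the greedy algorithm, an idealized search over all prices, and the loss due to the grid. We ask: *How much of this chain does the guarantee need?*

Three elementary facts suffice. A shortest path uses at most one new link. If $b$ suppliers share a task, one of them does at least a $1/b$ fraction of it. A continuous integer-valued function on an interval is constant. Our contributions are:

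- We prove the guarantee of [1] from these facts, for the same algorithm and under the same assumption. The proof removes the loss $\beta\epsilon$ and gives the exact worst-case ratio $1-(1-1/b)^b$.
- We show that the guarantee contains the classical greedy bound for maximum coverage [3], [4]. The counting step, which we borrow from that setting, therefore establishes something that any proof must establish.
- We show how restrictive the Lipschitz assumption is. We also give two guarantees that avoid it: one for a different set of prices, and one for the original grid when the optimal suppliers tolerate a price cut of $\epsilon$.

**Appendix A contains the whole proof of the main result.** It uses only the definitions of the model and the two algorithms.

## II. Model & Problem Formulation

### A. The Social Visibility Model

We use the model of [1]. The network is a finite directed graph $\mathcal G=(\mathcal U,\mathcal E)$. Write $D(v,u;\mathcal G)$ for the length of a shortest directed path from $v$ to $u$, with value $+\infty$ if there is none. For a fixed threshold $\tau\in\mathbb N_+$, user $u$ is *visible* to $v$ if $D(v,u;\mathcal G)\le\tau$.

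### B. Pricing the Social Visibility

**Participation.** Requesters and suppliers form disjoint sets $\mathcal R,\mathcal S\subseteq\mathcal U$. Requester $r$ has a valuation $p_r\in[0,1]$, and supplier $s$ has a valuation $q_s\in[0,1]$. Fix $\alpha\in(0,1)$. Per unit of new visibility, the operator charges $p\in[0,1]$ and pays out $\alpha p$. The users who accept these terms are
$$
\widetilde R(p)=\{r\in\mathcal R: p_r\ge p\},\qquad
\widetilde S(\alpha p)=\{s\in\mathcal S:q_s\le\alpha p\}.
$$

**Visibility improvement.** Recruiting $\mathcal M\subseteq\mathcal S$ produces the graph
$$
\widetilde G(p,\mathcal M)=\bigl(\mathcal U,\ \mathcal E\cup(\mathcal M\times\widetilde R(p))\bigr).
$$
We call the edges in $\mathcal M\times\widetilde R(p)$ *links*. They run from suppliers to requesters, as in the text and analysis of [1]. (One display in [1] reverses the product. The argument of Appendix A works for either direction.)

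At price $p$, we say that $\mathcal M$ *serves* a pair $(v,r)\in\mathcal U\times\widetilde R(p)$ if it makes $r$ newly visible to $v$, that is, if
$$
D(v,r;\widetilde G(p,\mathcal M))\le\tau<D(v,r;\mathcal G).
$$
The total improvement $I(p,\mathcal M)$ of [1] is, by definition, the number of served pairs. The empty set serves no pair. Enlarging $\mathcal M$ only adds edges, so a served pair stays served.

**Revenue.** The operator earns
$$
R(p,\mathcal M)=(1-\alpha)\,p\,I(p,\mathcal M).
$$
Given a budget $b\in\mathbb N_+$, call $(p,\mathcal M)$ *feasible* if $p\in[0,1]$, $\mathcal M\subseteq\widetilde S(\alpha p)$ and $|\mathcal M|\le b$.

**Problem 1 (Optimal pricing).** *Maximize $R(p,\mathcal M)$ over all feasible $(p,\mathcal M)$.*

Let $R^*$ be the supremum in Problem 1. It is attained, as Appendix C shows, but the main proof does not need this. We write
$$
\gamma_b=1-(1-1/b)^b.
$$

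## III. Algorithms for Optimal Pricing

This section identifies the combinatorial core of Problem 1, then recalls the two algorithms of [1] and states their guarantees. The proofs are in the appendices.

### A. Hardness Analysis

In *maximum coverage*, one is given subsets $X_1,\dots,X_m$ of a finite set $X$ and seeks at most $b$ of them with the largest union.

**Theorem 1.** *For every such family there is an instance of Problem 1 with $\tau=2$, one requester, and suppliers $s_1,\dots,s_m$ who accept every price, such that for all $p\in[0,1]$ and $\mathcal M\subseteq\mathcal S$,*
$$
I(p,\mathcal M)=\Bigl|\bigcup_{s_i\in\mathcal M}X_i\Bigr|.
$$

Thus maximum coverage is a special case of Problem 1. Theorem 1 plays no part in the main proof, but it suggests counting served pairs as one counts covered elements.

### B. Analysis of `OptSupplierSet`

> **Algorithm 1: `OptSupplierSet` at price $p$** [1]
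> 1. Start with $\mathcal M=\emptyset$. If $\widetilde S(\alpha p)=\emptyset$, return $\mathcal M$.
> 2. Repeat $b$ times: add to $\mathcal M$ a supplier $s\in\widetilde S(\alpha p)$ maximizing $R(p,\mathcal M\cup\{s\})$.
> 3. Return $\mathcal M$.

Ties may be broken arbitrarily. Fix an output $\hat{\mathcal M}(p)$ for each price, and define the *greedy revenue*
$$
g(p)=R(p,\hat{\mathcal M}(p)).
$$

**Theorem 2.** *Every feasible $(p,\mathcal N)$ satisfies $g(p)\ge\gamma_b\,R(p,\mathcal N)$.*

Theorem 2 compares the greedy set with any competitor at the same price. It needs no assumption on $g$.

### C. Analysis of `OptPrice`

For $\epsilon\in(0,1]$, the price grid of [1] is
$$
\mathcal A(\epsilon)=\{0,\epsilon,2\epsilon,\dots,\lfloor1/\epsilon\rfloor\epsilon,1\}.
$$

> **Algorithm 2: `OptPrice`** [1]
> 1. Run Algorithm 1 at each $p\in\mathcal A(\epsilon)$.
> 2. Return a pair $(p,\hat{\mathcal M}(p))$ of largest revenue.

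The revenue of this discretized search is $R_{\rm DS}=\max_{p\in\mathcal A(\epsilon)}g(p)$.

**Theorem 3 (Main theorem).** *If $g$ is continuous on $(0,1]$, then for every $\epsilon\in(0,1]$,*
$$
R_{\rm DS}=\max_{p\in[0,1]}g(p)\ \ge\ \gamma_b R^*.
$$

In other words, the grid loses nothing when $g$ is continuous. Lipschitz functions are continuous, and $(1-1/b)^b\le 1/e$. The result of [1] follows at once.

**Corollary 1** ([1, Corollary 1]). *If $g$ is $\beta$-Lipschitz on $[0,1]$, then for every $\epsilon\in(0,1]$,*
$$
R_{\rm DS}\ge(1-1/e)R^*-\beta\epsilon.
$$

**What has been simplified.** The table compares the two routes.

| Step in [1, Section III] | Counterpart here |
|---|---|
| Closed form for the revenue, using visible sets of shifted radii | One shortcut in a shortest path |
| Submodularity (Theorem 2 of [1]) | Not needed |
| Greedy bound based on submodularity (Theorem 3 of [1]) | A direct count of served pairs |
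| Bound for an auxiliary optimal-price problem (Theorem 4 of [1]) | Not needed |
| Estimate of the discretization error (Theorem 5 of [1]) | The error is zero, by integrality |

**What must remain.** On the instances of Theorem 1, with ties broken by index, $g$ is linear. There, Corollary 1 implies the greedy $1-1/e$ bound for maximum coverage, so every proof of the corollary proves that bound too. The same instances show that $\gamma_b$ in Theorem 3 cannot be increased for any $b$. Appendix B verifies both statements.

## IV. Pricing without the Lipschitz Assumption

**Scope of the assumption.** The integrality argument also limits the instances to which Corollary 1 applies.

**Theorem 4.** *If $g$ is continuous on $(0,1]$ and $R^*>0$, then $p_r=1$ for some requester $r$, and $q_s=0$ for some supplier $s$.*

The experiments in [1] draw valuations from Beta distributions. For such valuations, almost surely either $R^*=0$ or the Lipschitz assumption fails.

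The assumption cannot simply be deleted from Theorem 3. Take two users $s,r$ and no edges, with $p_r=x$ and $q_s=\alpha x$ for some $x\in(0,1)\setminus\mathcal A(\epsilon)$. The only price that both accept is $x$. Hence $R_{\rm DS}=0$, while $R^*=(1-\alpha)x$.

**Two replacements.** Theorem 2 still applies when $g$ jumps, and it gives the following bounds.

**Theorem 5.** *With no continuity assumption on $g$:*

1. *Algorithm 2, run on $\{0\}\cup\{p_r:r\in\mathcal R\}$ in place of $\mathcal A(\epsilon)$, earns at least $\gamma_bR^*$.*
2. *Suppose that $R^*>0$ and that an optimal pair $(p^*,\mathcal M^*)$ satisfies $q_s\le\alpha(p^*-\epsilon)$ for all $s\in\mathcal M^*$. Then the original grid gives $R_{\rm DS}\ge\gamma_b(1-\epsilon/p^*)R^*$.*

The first part covers every instance, using at most $|\mathcal R|+1$ greedy runs. The second says that a fine grid works when rounding the optimal price down loses none of the optimal suppliers.

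## V. Related Work

The model, both algorithms and Corollary 1 are due to Zheng, Xie and Lui [1], whose work also has conference and journal versions [2]. Their closed form writes the improvement as a union over single links, so the one-link property proved in Appendix A is implicit in it. They also observe, in their Section V, that an exhaustive price search can use the values $p_r$ and $q_s/\alpha$. Theorem 5(1) combines this observation with the standard device of raising a posted price to the next buyer's valuation, and we claim no priority for it. Our comparison in Section III concerns the chain of statements in [1]. We have not examined its separate supplementary file or the full texts of [2].

The ratio $1-(1-1/b)^b$ for greedy maximization of a monotone submodular function is due to Nemhauser, Wolsey and Fisher [3]. Our counting step is the classical coverage version of their argument; see Hochbaum and Pathria [4]. The tightness of this ratio for coverage is also classical. Adding edges to benefit a single user has been studied for visibility [5] and for centrality [6], [7], where shortcutting a path is a familiar tool. What we add is the direct route from the definitions, together with the integrality observation that removes the discretization analysis.

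## VI. Conclusions

The revenue guarantee of [1] follows from a path shortcut, a pigeonhole count and integrality. Under its Lipschitz assumption, the grid search has no discretization loss, and its worst-case ratio is exactly $1-(1-1/b)^b$. That assumption excludes every instance with positive optimal revenue and all valuations in $(0,1)$. Searching the requesters' valuations instead guarantees the same ratio on all instances.

## Appendix A. Proof of the Main Result

**Proof of Theorem 2.** We may assume that $p>0$ and $\mathcal N\neq\emptyset$, since otherwise $R(p,\mathcal N)=0$. Write $I(\cdot)$ for $I(p,\cdot)$. Revenue is then a fixed positive multiple of $I$.

*Every pair served by $\mathcal N$ is served by a single member of $\mathcal N$.* Indeed, let $\mathcal N$ serve $(v,r)$, and take a shortest path from $v$ to $r$ in $\widetilde G(p,\mathcal N)$. It uses a link, because $D(v,r;\mathcal G)>\tau$. If it used a link $(s_1,r_1)$ and later a link $(s_2,r_2)$, then the link $(s_1,r_2)$ would shorten it. So it uses exactly one link, and the supplier of that link serves $(v,r)$ alone.

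Now consider a greedy round that takes $\mathcal M$ to $\mathcal M'$. At least $I(\mathcal N)-I(\mathcal M)$ pairs are served by $\mathcal N$ but not by $\mathcal M$. Since $|\mathcal N|\le b$, some $s\in\mathcal N$ alone serves at least a $1/b$ fraction of these pairs. Adding $s$ is allowed, and the greedy choice gains at least as much. Hence
$$
I(\mathcal N)-I(\mathcal M')\le\Bigl(1-\frac1b\Bigr)\bigl(I(\mathcal N)-I(\mathcal M)\bigr).
$$
Starting from $I(\emptyset)=0$, the $b$ rounds give $I(\hat{\mathcal M}(p))\ge\gamma_bI(\mathcal N)$. Multiply by $(1-\alpha)p$. ∎

**Proof of Theorem 3.** On $(0,1]$, the function
$$
\frac{g(p)}{(1-\alpha)p}=I(p,\hat{\mathcal M}(p))
$$
is continuous and integer-valued, hence constant. Since also $g(0)=0$, we have $g(p)=p\,g(1)\le g(1)$ on $[0,1]$. The grid contains $1$, so $R_{\rm DS}=g(1)=\max_p g(p)$. By Theorem 2, every feasible $(p,\mathcal N)$ satisfies
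$$
R_{\rm DS}\ge g(p)\ge\gamma_bR(p,\mathcal N).
$$
Therefore $R_{\rm DS}\ge\gamma_bR^*$. ∎

This completes the proof of Theorem 3 and Corollary 1.

## Appendix B. Maximum Coverage and Tightness

**Proof of Theorem 1.** The users are the elements of $X$, the suppliers $s_1,\dots,s_m$, an extra user $h$, and the requester $r$. The edges are $(x,s_i)$ for $x\in X_i$, together with all $(s_i,h)$ and $(h,r)$. Set $\tau=2$, $p_r=1$ and every $q_{s_i}=0$, so the requester and all suppliers accept every price.

Initially $r$ is visible to $h$ and to all suppliers, but to no element of $X$. After $\mathcal M$ is recruited, an element $x$ is within distance $2$ of $r$ exactly when $x\in X_i$ for some $s_i\in\mathcal M$. ∎

**Corollary 1 contains the coverage bound.** On this instance, break ties by smallest index. At every $p>0$, Algorithm 1 is the greedy algorithm for maximum coverage, and it covers the same number $c$ of elements. Thus $g(p)=(1-\alpha)cp$ is $|X|$-Lipschitz and $R_{\rm DS}=(1-\alpha)c$. Also $R^*=(1-\alpha)c^*$, where $c^*$ is the optimal coverage. Letting $\epsilon\to0$ in Corollary 1 gives $c\ge(1-1/e)c^*$.

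**Theorem 3 is tight.** Take $X=\{1,\dots,b\}^{b+1}$, and for $1\le i\le b$ let
$$
X_i=\{x:x_i=1\},\qquad X_{b+i}=\{x:x_{b+1}=i\}.
$$
The last $b$ sets cover $X$. After $X_1,\dots,X_t$ have been chosen, with $0\le t<b$, each unchosen set contains exactly a $1/b$ fraction of the uncovered elements. Greedy therefore chooses $X_1,\dots,X_b$ and covers $\gamma_b|X|$ elements. On the corresponding instance, $g$ is linear and $R_{\rm DS}=\gamma_bR^*$.

## Appendix C. Proofs for Section IV

**Proof of Theorem 4.** By the proof of Theorem 3, $I(p,\hat{\mathcal M}(p))$ is constant on $(0,1]$. The constant is positive, because $g(1)\ge\gamma_bR^*>0$. Hence $\widetilde R(1)\neq\emptyset$, so some $p_r=1$. Likewise $\widetilde S(\alpha p)\ne\emptyset$ for every $p>0$. As $\mathcal S$ is finite, some $q_s=0$. ∎

**Proof of Theorem 5.** (1) We may assume $R^*>0$. Let $(p,\mathcal N)$ be feasible with positive revenue, and put $p'=\min\{p_r:r\in\widetilde R(p)\}$. Then
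$$
p'\ge p,\qquad \widetilde R(p')=\widetilde R(p),\qquad \widetilde S(\alpha p')\supseteq\widetilde S(\alpha p).
$$
So $(p',\mathcal N)$ is feasible and earns at least $R(p,\mathcal N)$. There are only finitely many such pairs $(p',\mathcal N)$, so $R^*$ is attained at a requester's valuation. Apply Theorem 2 at that price.

(2) Let $a=\epsilon\lfloor p^*/\epsilon\rfloor\in\mathcal A(\epsilon)$, so that $p^*-\epsilon<a\le p^*$. By hypothesis, $(a,\mathcal M^*)$ is feasible. Since $\widetilde R(a)\supseteq\widetilde R(p^*)$, every pair that $\mathcal M^*$ serves at price $p^*$ is also served at price $a$. Theorem 2 gives
$$
R_{\rm DS}\ge g(a)\ge\gamma_bR(a,\mathcal M^*)\ge\gamma_b\frac{a}{p^*}R^*\ge\gamma_b\Bigl(1-\frac{\epsilon}{p^*}\Bigr)R^*.
$$
∎
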